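\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Th}{Theorem}[section]
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Pairwise versus joint separation]{Pairwise versus joint separation of multi-component images with sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Geometric separation, $l_1$ minimization, joint concentration, wavelets, shearlets, Gabor frames, texture}

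\begin{abstract}
Coherence-based guarantees for separating several geometric components by $l_1$ minimization are assembled from estimates for two components at a time. We ask whether the algorithm itself behaves in this way: if it separates every pair of components, does it separate the whole image? For points, a line and a texture, represented by wavelets, shearlets and a Gabor frame, the answer depends on the number $s_j$ of texture frequencies at scale $j$. It is positive if $s_j=o(2^{2j})$, and then the joint concentration of the three frames asymptotically equals that of the Gabor--shearlet pair. It is negative for $s_j=O(2^{2j})$: we construct a texture for which each pair is stably separated, but which is almost entirely lost when all three frames are used. For frames of several anisotropies we find, for every $k$, the sharp threshold up to which separation of all $k$-tuples implies joint separation.
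\end{abstract}

\maketitle

\section{Introduction}

Images in astronomy and other applications often contain pointlike objects, curves and oscillating texture at the same time, and one would like to study these layers separately. A standard approach assigns a sparsifying frame to each layer and minimizes the sum of the $l_1$ norms of the analysis coefficients. Donoho and Kutyniok \cite{DK} justified this method for points and curves by means of joint concentration and cluster coherence. Their analysis was carried over to cartoon and texture in \cite{K}, to images with missing parts in \cite{DLK}, and to general frames in \cite{DG}. These results concern two components. Do \cite{Do} introduced a joint concentration for any number of components and used it to separate and inpaint points, a line, and a texture with at most $2^{(1-\epsilon)j}$ frequencies at scale $j$.

In \cite[Remark 3.8]{Do} it is observed that all components can be separated if and only if each pair can. There, being separable means having small cluster coherence, which is a pairwise quantity by construction. However, small cluster coherence is only sufficient for recovery, so the remark leaves open whether the \emph{success of the algorithm} is a pairwise property. The closest result we know is due to McCoy and Tropp \cite{MT}. They showed that randomly rotated components can be demixed essentially when their statistical dimensions add up to less than the ambient dimension. In that model a triple can fail while its pairs succeed, because together the components fill the space. This count says nothing about fixed geometric frames and components which occupy a vanishing part of the space.

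In this paper we answer the question for the model of \cite{Do} without a missing part. Let $s_j$ be the number of texture frequencies at scale $j$, out of about $2^{4j}$ available ones. Cluster coherence covers all textures with $s_j=o(2^{3j/2})$, and not all larger ones. We prove that pairwise separation implies joint separation in the wider range $s_j=o(2^{2j})$, with no asymptotic loss in the constants. We then show that $o$ cannot be replaced by $O$. In our example all three components have comparable energy and each pair is recovered with rapidly decaying error. Yet with three frames the relative error in the texture is at least $1-\eta$, for any prescribed $\eta>0$.

The simplest form of the example is the average of two $\pm1$ patterns of Fourier coefficients, one sparse in wavelets and the other sparse in shearlets. The patterns cancel on about half of the frequencies. Moving one of them out of the texture therefore gains nothing in the Gabor norm, whereas moving both removes the texture.

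We prove both results for any number of frames with anisotropies between those of shearlets and wavelets. This gives a hierarchy of sharp thresholds, one for each number of interacting frames. Several ingredients are classical. The frequency coverings are those of decomposition spaces \cite{FG}, the textures are built on combs as in \cite{DS}, and recovery is certified by sign patterns as in \cite{VPDF}. One polynomial approximation step is borrowed from proofs of the dense model theorem \cite{Go}.

\subsection{Outline}
Section \ref{s2} describes the algorithm and our notion of success. Section \ref{s3} gives an abstract guarantee, Theorem \ref{th:abstract}, under which some of the frames can be ignored. In Section \ref{s4} we apply it to wavelets, shearlets and Gabor frames and construct the matching examples. The main results are Theorems \ref{th:pos} and \ref{th:neg}. Section \ref{s5} contains a summary and two open questions.

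\section{Mathematical formulation}\label{s2}

\subsection{Notations and definitions}
We write $e(t)=e^{2\pi it}$, $\hat z(\xi)=\int z(x)e(-x\cdot\xi)\,dx$ and $[k]=\{0,1,\dots,k\}$. A sequence \emph{decays rapidly} if it is $O(2^{-Mj})$ for every $M$.

Let $\Phi_0,\dots,\Phi_N$ be tight frames for $L^2(\R^2)$ with frame bounds $B_m\ge1$ and analysis operators $\Phi_m^*$. The index $0$ is reserved for texture. We put $\|z\|_{(m)}=\|\Phi_m^*z\|_1$, so that $\|z\|_2\le\|z\|_{(m)}$. For a tuple $z=(z_0,\dots,z_N)$, let $\Phi^*z$ be the concatenation of the sequences $\Phi_m^*z_m$, and let
\[
\|z\|=\|\Phi^*z\|_1=\sum_m\|z_m\|_{(m)}.
\]
For $S\subset[N]$ we define
\[
\cZ_S=\Big\{z:\ \|z\|<\infty,\ \ \sum_m z_m=0,\ \ z_m=0\text{ for }m\notin S\Big\}.
\]

\subsection{Recovery via $l_1$ minimization}
Let $f=(f_0,\dots,f_N)$ be the true components, with $\|f\|<\infty$. We apply the constrained algorithm of \cite{Do} to each subfamily $S$.

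\medskip
\begin{algorithm}[H]
\KwData{the sum $\sum_{m\in S}f_m$ and the frames $\Phi_m$, $m\in S$.}
\KwResult{a minimizer $(f_m^\star)_{m\in S}$ of $\sum_{m\in S}\|x_m\|_{(m)}$ subject to $\sum_{m\in S}x_m=\sum_{m\in S}f_m$.}
\caption{Separation of the subfamily $S$}\label{alg}
\end{algorithm}
\medskip

Minimizers exist, since the objective is coercive and weakly lower semicontinuous.

\begin{definition}
Let $0<\gamma\le1$ and $\delta'\ge0$. The subfamily $S$ is \emph{$(\gamma,\delta')$-stable} if
\[
\|f+z\|-\|f\|\ge\gamma\|z\|-\delta'\qquad\text{for all }z\in\cZ_S.
\]
\end{definition}

In this case every output of Algorithm \ref{alg} satisfies $\sum_{m\in S}\|f_m^\star-f_m\|_2\le\delta'/\gamma$. Stability passes from $S$ to its subsets. Our question concerns the converse.

\subsection{Joint concentration and cluster coherence}
Fix a cluster $\Lambda_m$ of indices of each frame, and let $\Lambda$ be their disjoint union. Put $\delta=\|\one_{\Lambda^c}\Phi^*f\|_1$ and $\sigma=\one_\Lambda\sgn(\Phi^*f)$, where $\sgn0=0$. We define
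\[
\kappa_S=\sup_{0\ne z\in\cZ_S}\frac{\|\one_\Lambda\Phi^*z\|_1}{\|z\|},\qquad
\kappa_S^\sigma=\sup_{0\ne z\in\cZ_S}\frac{|\langle\Phi^*z,\sigma\rangle|}{\|z\|},
\]
with $\sup\emptyset=0$. The first number is the joint concentration of \cite[Definition 3.1]{Do} when no part is missing. The second is its signed version for the given image. Clearly $\kappa_S^\sigma\le\kappa_S\le1$.

The triangle inequality in each coordinate gives, for summable sequences $a,u$,
\begin{equation}\label{basic}
\|a+u\|_1-\|a\|_1\ge\|u\|_1-2\|\one_\Lambda u\|_1-2\|\one_{\Lambda^c}a\|_1 .
\end{equation}
Thus $\kappa_S<1/2$ implies that $S$ is $(1-2\kappa_S,2\delta)$-stable, as in \cite[Proposition 3.3]{Do}.

We use cluster coherence in its original form \cite{DK},
\[
\mu_c(\Lambda_l,\Phi_l;\Phi_m)=\sup_{\varphi\in\Phi_m}\|\one_{\Lambda_l}\Phi_l^*\varphi\|_1,\qquad
\mu=\sum_{l=1}^N\max_{m\ne l}\mu_c(\Lambda_l,\Phi_l;\Phi_m).
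\]
Note that $\mu$ does not involve the texture cluster $\Lambda_0$. Writing $z_l=-\sum_{m\ne l}z_m$ and expanding each $z_m$ in $\Phi_m$, we get
\begin{equation}\label{mu}
\sum_{l=1}^N\|\one_{\Lambda_l}\Phi_l^*z_l\|_1\le\mu\|z\|,\qquad z\in\cZ_{[N]}.
\end{equation}

\section{Theoretical guarantee for nested frames}\label{s3}

\subsection{Nested frames}
Suppose that each $\Phi_m$ is partitioned into \emph{bands} $\{\varphi_{\beta,p}\}_p$, $\beta\in\cB_m$, which we call the bands of \emph{level} $m$. Each band comes with a closed set $Q_\beta\subset\R^2$ and a \emph{size} $L_\beta>0$. For $\beta\in\cB_m$ we put
\[
[z]_\beta=\sum_p|\langle z,\varphi_{\beta,p}\rangle|,\qquad
\Delta_\beta z=B_m^{-1}\sum_p\langle z,\varphi_{\beta,p}\rangle\varphi_{\beta,p}.
\]
Then $\|z\|_{(m)}=\sum_{\beta\in\cB_m}[z]_\beta$ and $z=\sum_{\beta\in\cB_m}\Delta_\beta z$. Two bands \emph{meet}, written $\theta\sim\beta$, if $Q_\theta\cap Q_\beta\ne\emptyset$. This relation makes each level a graph, whose distance we denote by $\dist$.

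\begin{definition}\label{nested}
The frames are \emph{nested}, with constant $C_0\ge2$, if the following hold.
\begin{enumerate}[label=(N\arabic*)]
\item On each level the sets $Q_\beta$ cover $\R^2$. Each $\hat\varphi_{\beta,p}$ is supported in $Q_\beta$, and $\Delta_\beta$ is a Fourier multiplier.
\item $\|\varphi_{\beta,p}\|_{L^1}\le C_0/L_\beta$ and $\sum_p|\varphi_{\beta,p}(x)|\le C_0L_\beta$ for all $x$. On level $0$ all sizes equal $1$.
\item Each band meets at most $C_0$ bands of its own level, and their sizes differ from its size by a factor of at most $C_0$.
\item If $l\le m$ and $\theta\in\cB_l$, the bands of level $m$ which meet $\theta$ are at distance at most $C_0$ from each other.
\end{enumerate}
\end{definition}

Thus the frequency coverings become coarser as the level increases. In this section $C$ denotes constants depending only on $C_0$ and $N$. By (N2),
\begin{equation}\label{L1}
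[z]_\beta\le CL_\beta\|z\|_{L^1},\qquad \|\Delta_\beta z\|_{L^1}\le CL_\beta^{-1}[z]_\beta .
\end{equation}
Hence the operators $\Delta_\beta$ are uniformly bounded in the $L^1$ norm, and for any two bands
\begin{equation}\label{cross}
[\Delta_\beta z]_\theta\le C\,\frac{L_\theta}{L_\beta}\,[z]_\beta\,\one_{\theta\sim\beta}.
\end{equation}
If $l\le m$, $\theta,\theta'\in\cB_l$ and $\beta,\beta'\in\cB_m$, then
\begin{equation}\label{dist}
\beta\sim\theta,\ \beta'\sim\theta'\quad\Longrightarrow\quad\dist(\beta,\beta')\le C_0\big(\dist(\theta,\theta')+1\big).
\end{equation}
To see this, follow a path from $\theta$ to $\theta'$, choose a band of level $m$ through a point of each consecutive intersection, and apply (N4).

From now on, $\Lambda_0$ consists of all indices in a finite set $J\subset\cB_0$ of bands. We put
\[
s_\beta=\#\{n\in J:\ n\sim\beta\}.
\]

\subsection{Localization analysis}
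The next lemma shows that, on the texture cluster, a relation among all frames is close to a relation among the first few. No condition is imposed on $s_\beta$ for the levels $1,\dots,k$.

\begin{lemma}\label{loc}
For every $\varepsilon>0$ there is $c=c(\varepsilon,C_0,N)>0$ with the following property. Let the frames be nested, let $0\le k<N$, and suppose that
\begin{equation}\label{light}
s_\beta\le cL_\beta\qquad\text{for all bands of the levels }k+1,\dots,N.
\end{equation}
Then for each $z\in\cZ_{[N]}$ there are $v\in\cZ_{[k]}$ and a set $E$ of indices such that
\[
\|\Phi^*v-\one_E\Phi^*z\|_1\le\varepsilon\|z\|,\qquad
\|\one_{\Lambda_0\setminus E}\Phi^*z\|_1\le\varepsilon\|z\|.
\]
\end{lemma}

\begin{proof}
We use integers $1\le K_1\le\dots\le K_N$, to be chosen at the end, and take $c=1/K_N$. Call a band $\beta$ of level $m\ge1$ \emph{heavy} if $s_\beta>L_\beta/K_m$. There are finitely many heavy bands, and none above level $k$.

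Let $D_m(\beta)\in[0,\infty]$ be the distance from $\beta\in\cB_m$ to the heavy bands of level $m$. For $\theta$ of a lower level, put $D_m(\theta)=\min\{D_m(\beta):\beta\in\cB_m,\ \beta\sim\theta\}$. By (N4), for $l\le m$ the value of $D_m$ changes by at most $C_0$ between $\theta\in\cB_l$ and a band of level $m$ meeting it. It therefore changes by at most $2C_0$ between neighbours in $\cB_l$. Averaging over the integers in $[K_m,2K_m)$, we find one of them, $r_m$, with
\begin{equation}\label{slice}
\sum_{l\le m}\ \sum_{\theta\in\cB_l:\ |D_m(\theta)-r_m|\le3C_0}[z_l]_\theta\le\frac{C}{K_m}\|z\|.
\end{equation}

\emph{Step 1: the new relation.} Define commuting Fourier multipliers by $H_0=0$ and
\[
H_m=\sum_{\beta\in\cB_m:\ D_m(\beta)\le r_m}\Delta_\beta\quad(m\ge1),\qquad
\Pi_l=\prod_{m=l}^N(1-H_m),\qquad \Pi_{N+1}=1.
\]
Put
\begin{equation}\label{defv}
v_l=(1-\Pi_l)z_l+H_l\Pi_{l+1}\sum_{m>l}z_m .
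\end{equation}
Since $H_l\Pi_{l+1}=\Pi_{l+1}-\Pi_l$, the sum telescopes to $\sum_lv_l=(1-\Pi_0)\sum_mz_m=0$. For $l>k$ we have $H_l=0$ and $\Pi_l=1$, so $v_l=0$. On level $l$, let $E$ consist of the indices in those bands $\theta$ for which $D_m(\theta)\le r_m$ for some $m\ge\max(l,1)$.

Let $m\ge l$ and $\theta'\in\cB_l$. On functions with spectrum in $Q_{\theta'}$, the operator $H_m$ is a sum of boundedly many $\Delta_\beta$. It is thus bounded in the $L^1$ norm on these functions, and it does not enlarge their spectrum. Expand $x=\sum_{\theta'}\Delta_{\theta'}x$ and use \eqref{L1} and (N3). For any product $\Pi$ of distinct factors $1-H_m$ with $m\ge l$, this gives
\begin{equation}\label{bounded}
[\Pi x]_\theta\le C\sum_{\theta'\in\cB_l:\ \theta'\sim\theta}[x]_{\theta'}\quad(\theta\in\cB_l),\qquad
\|\Pi x\|_{(l)}\le C\|x\|_{(l)}.
\end{equation}

\emph{Step 2: the first term of \eqref{defv}.} Suppose that $\theta\in\cB_l$ satisfies $|D_m(\theta)-r_m|>C_0$ for all $m\ge\max(l,1)$. On $Q_\theta$ the symbol of each such $H_m$ is then $1$ if $D_m(\theta)\le r_m$, and $0$ otherwise. Hence $\Phi_l^*(1-\Pi_l)z_l$ and $\one_E\Phi_l^*z_l$ agree on the band $\theta$. On the remaining bands we use \eqref{bounded} and \eqref{slice}, and obtain
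\begin{equation}\label{est1}
\|\Phi_l^*(1-\Pi_l)z_l-\one_E\Phi_l^*z_l\|_1\le\frac C{K_1}\|z\|.
\end{equation}

\emph{Step 3: the second term of \eqref{defv}.} Let $1\le l<m$. The product $\Pi_{l+1}$ contains the factor $1-H_m$, which is the sum of the $\Delta_\beta$ with $D_m(\beta)>r_m$. By \eqref{bounded} and two applications of \eqref{cross},
\[
\|H_l\Pi_{l+1}z_m\|_{(l)}\le C\|H_l(1-H_m)z_m\|_{(l)}
\le C\sum_{\substack{\beta\in\cB_m\\ D_m(\beta)>r_m}}\frac{[z_m]_\beta}{L_\beta}\sum_{\theta\in\Theta_\beta}L_\theta,
\]
where $\Theta_\beta=\{\theta\in\cB_l:\theta\sim\beta,\ D_l(\theta)\le r_l\}$.

Fix such a $\beta$, and let $\Theta'$ be the set of heavy bands of level $l$ within distance $2K_l$ of $\Theta_\beta$. Every band of $\Theta_\beta$ is within distance $2K_l$ of $\Theta'$. Writing $C(K_l)$ for constants that may also depend on $K_l$, we get from (N3) and the definition of heavy bands that
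\[
\sum_{\theta\in\Theta_\beta}L_\theta\le C(K_l)\sum_{\theta'\in\Theta'}L_{\theta'}\le C(K_l)\sum_{\theta'\in\Theta'}s_{\theta'} .
\]
Suppose that $n\in J$ meets $\theta'\in\Theta'$. A band $\beta'\in\cB_m$ through a point of $Q_n\cap Q_{\theta'}$ meets $n$, and $\dist(\beta,\beta')\le C_0(2K_l+1)$ by \eqref{dist}. We require $K_m\ge C_0(2K_l+1)$. Since $D_m(\beta)>K_m$, no band this close to $\beta$ is heavy. Each $n$ meets boundedly many $\theta'$, so
\[
\sum_{\theta'\in\Theta'}s_{\theta'}\le C\sum_{\beta':\ \dist(\beta,\beta')\le C_0(2K_l+1)}s_{\beta'}\le C(K_l)\frac{L_\beta}{K_m}.
\]
Together these estimates give
\begin{equation}\label{est2}
\|H_l\Pi_{l+1}z_m\|_{(l)}\le\frac{C(K_l)}{K_m}\|z_m\|_{(m)}.
\end{equation}

\emph{Step 4: the rest of the cluster.} A band $n\in J$ outside $E$ meets no heavy band. Since $z_0=-\sum_{m\ge1}\sum_{\beta\in\cB_m}\Delta_\beta z_m$, inequality \eqref{cross} yields
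\begin{equation}\label{est3}
\|\one_{\Lambda_0\setminus E}\Phi^*z\|_1\le C\sum_{m\ge1}\ \sum_{\beta\in\cB_m\text{ not heavy}}\frac{s_\beta}{L_\beta}[z_m]_\beta\le\frac C{K_1}\|z\|.
\end{equation}
Choose $K_1$ large in terms of $\varepsilon$, and then each $K_m$ large in terms of $\varepsilon$ and its predecessors. The lemma follows from \eqref{est1}, \eqref{est2} and \eqref{est3}.
\end{proof}

\subsection{Joint concentration analysis}
We can now compare the whole family with its subfamily $[k]$.

\begin{Th}\label{th:abstract}
Under the assumptions of Lemma \ref{loc}, put $\varepsilon'=4(\varepsilon+\mu)$. Then
\[
\kappa_{[k]}\le\kappa_{[N]}\le\kappa_{[k]}+\varepsilon',\qquad
\kappa^\sigma_{[k]}\le\kappa^\sigma_{[N]}\le\kappa^\sigma_{[k]}+\varepsilon'.
\]
If $[k]$ is $(\gamma,\delta')$-stable with $\gamma>\varepsilon'$, then $[N]$ is $(\gamma-\varepsilon',\delta'+2\delta)$-stable.
\end{Th}

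\begin{proof}
The lower bounds hold because $\cZ_{[k]}\subset\cZ_{[N]}$. Given $z\in\cZ_{[N]}$, take $v$ and $E$ from Lemma \ref{loc}, and write $u=\Phi^*z$, $u'=\Phi^*v$. By \eqref{mu} we have $\|\one_{\Lambda\setminus E}u\|_1\le(\varepsilon+\mu)\|z\|$. Therefore
\[
\|\one_\Lambda(u-u')\|_1\le(2\varepsilon+\mu)\|z\|,\qquad\|v\|\le(1+\varepsilon)\|z\|,
\]
which proves both upper bounds.

For stability, put $F(u)=\|\Phi^*f+u\|_1-\|\Phi^*f\|_1-\gamma\|u\|_1$. This function is $2$-Lipschitz on $l_1$, and $F(u)=F(\one_Eu)+F(\one_{E^c}u)$. By assumption $F(u')\ge-\delta'$, so $F(\one_Eu)\ge-\delta'-2\varepsilon\|z\|$. By \eqref{basic}, $F(\one_{E^c}u)\ge-2(\varepsilon+\mu)\|z\|-2\delta$. Adding these two inequalities finishes the proof.
\end{proof}

\section{Separation of points, curves and texture}\label{s4}

\subsection{Sparse representations}
Let $W_i$, $i\ge0$, be the smooth corona windows of \cite{GL,Do}. Their squares, together with a low-pass term, add up to $1$, and $W_i=W_0(2^{-2i}\,\cdot)$ is supported in
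\[
\mathcal A_i=\{2^{2i-4}\le|\xi|_\infty\le2^{2i-1}\}.
\]
The \emph{flat zone} $\{2^{2i-3}<|\xi|_\infty<2^{2i-2}\}$ meets no other corona, and $W_i=1$ on it.

The frame $\Phi_0$ is the Gabor system of \cite{Do}. Its window $g$ has a smooth Fourier transform supported in $[-1,1]^2$, with $\sum_{n\in\Z^2}|\hat g(\xi+n)|^2=1$. Its elements are
\[
g_{p,n}(x)=g(x+p/2)\,e\big(n\cdot(x+p/2)\big),\qquad p,n\in\Z^2.
\]
We have $\|g\|_2=1$ and $B_0=4$. The bands are indexed by $n$, with $Q_n=n+[-1,1]^2$.

Fix $1\le\alpha_1<\dots<\alpha_N\le2$, and put
\[
w_m(i)=2^{\lfloor\alpha_mi\rfloor},\qquad L_m(i)=2^iw_m(i)^{1/2}\asymp2^{(1+\alpha_m/2)i}.
\]
The Parseval frames $\Phi_1,\dots,\Phi_N$ are chosen as follows.
\begin{itemize}
\item If $\alpha_m=2$, we take the wavelets $\hat\phi_{i,p}(\xi)=2^{-2i}W_i(\xi)e(2^{-2i}\xi\cdot p)$ of \cite{Do}. There is one band for each scale, with $Q_\beta=\mathcal A_i$.
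\item If $\alpha_m<2$, we take the universal shearlets with scaling sequence $\lfloor\alpha_mi\rfloor/i$. They form a Parseval frame of band-limited Schwartz functions \cite[Theorem 3.4]{GK}. For $\alpha_m=1$ they are the shearlets of \cite{GL,Do}. A band consists of all translates with a given scale, shear and cone. In the horizontal cone,
\begin{equation}\label{wedge}
Q_\beta=\Big\{\xi\in\mathcal A_i:\ \Big|\frac{2^{2i}}{w_m(i)}\frac{\xi_2}{\xi_1}-\ell\Big|\le1\Big\},\qquad|\ell|<\frac{2^{2i}}{w_m(i)}.
\end{equation}
The vertical cone is symmetric, and on the diagonals two half wedges are joined.
\end{itemize}
A band of scale $i$ has size $L_m(i)$, and the low-pass band has size $1$.

These frames are nested. Indeed, each band is formed by the lattice translates of one generator, up to unimodular factors. The spectrum of the generator fits into a fundamental domain of the dual lattice, which gives (N1). After the linear change of variables that takes the lattice to $\Z^2$, the generators divided by $L_\beta$ form a bounded set of Schwartz functions. This gives (N2); compare \cite[Lemma 5.3]{Do} and \cite{GK}. Finally, a wedge of scale $i$ has angular width comparable to $2^{(\alpha_m-2)i}$, which increases with $m$, and transversal width at least a constant times $2^i$. This gives (N3) and (N4).

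\subsection{Model of components}
As in \cite{Do}, a \emph{texture} is a distribution
\[
\cT(x)=g(x)\sum_{n\in I}d_n\,e(n\cdot x)
\]
with $I\subset\Z^2$ and bounded complex coefficients $d_n$. The algorithm is run scale by scale, and a subscript $j$ on a component denotes filtering with $W_j$. We take $f_0=\cT_j$ and put
\[
I_j=\{n\in I:\ Q_n\cap\mathcal A_j\ne\emptyset\},\qquad s_j=\#I_j,\qquad J=I_j+\{-1,0,1\}^2.
\]
All nonzero Gabor coefficients of $\cT_j$ then lie in $\Lambda_0$. On the other components $f_1,\dots,f_N$ and their clusters, which also depend on $j$, we make the standing assumption
\begin{equation}\label{A}
\|f\|<\infty,\qquad\delta=\delta_j\text{ decays rapidly},\qquad\mu=\mu_j\to0 .
\end{equation}
This places no restriction on the texture.

Our principal example is the \emph{three-component model} of \cite{Do}. Here $N=2$, $\alpha_1=1$ and $\alpha_2=2$. The components are $f_1=\mathcal C_j$ and $f_2=\mathcal P_j$, where
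\[
\langle\mathcal C,\varphi\rangle=\int\rho(t)\varphi(t,0)\,dt,\qquad\mathcal P(x)=\sum_{x'\in P}|x-x'|^{-3/2},
\]
with $0\ne\rho\in C_c^\infty(\R)$ and a finite nonempty set $P\subset\R^2$. Both $\|\mathcal C_j\|_2^2$ and $\|\mathcal P_j\|_2^2$ are of order $2^{2j}$. The following lemma is essentially contained in \cite[Section 5]{Do}.

\begin{lemma}
The three-component model satisfies \eqref{A} for suitable clusters.
\end{lemma}

\begin{proof}
All filtered components are Schwartz functions with compact spectrum, so $\|f\|<\infty$. Let $\Lambda_1$ consist of the vertical shearlets with scale $|i-j|\le1$, shear $|\ell|\le1$ and translation $|p_2-\ell p_1|\le2^{i/8}$. Then $\|\one_{\Lambda_1^c}\Phi_1^*\mathcal C_j\|_1$ decays rapidly by \cite[Proposition 5.2]{GK}. Let $\Lambda_2$ consist of the wavelets with $|i-j|\le1$ and $|p+2^{2i}x'|\le2^{j/8}$ for some $x'\in P$. The Fourier transform of $|x|^{-3/2}$ is a multiple of $|\xi|^{-1/2}$. Hence $\langle\mathcal P_j,\phi_{i,p}\rangle=2^i\sum_{x'}G_{j-i}(p+2^{2i}x')$ with fixed Schwartz functions $G_{-1},G_0,G_1$, and the other scales do not contribute. Thus $\delta_j$ decays rapidly.

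The set $\Lambda_2$ has $O(2^{j/4})$ elements. By (N2), each has inner product $O(2^{-j/2})$ with every shearlet and every Gabor element. Next, a shearlet in $\Lambda_1$ is bounded in modulus by
\[
C2^{3j/2}(1+|2^ix_1-p_1|)^{-4}(1+|2^{2i}x_2+\ell2^ix_1-p_2|)^{-2}.
\]
With $t=p_2-\ell p_1$, the sum of these bounds over $\Lambda_1$ is at most
\[
C2^{3j/2}\sum_{|i-j|\le1}\ \sum_{|t|\le2^{i/8}}(1+|2^{2i}x_2-t|)^{-2}.
\]
Its integral against $|g_{p,n}|$ is $O(2^{-3j/8})$. Its integral against the modulus of a wavelet of scale between $j-2$ and $j+2$ is $O(2^{-j/2})$, and the other wavelets are orthogonal to $\Lambda_1$. Therefore $\mu_j=O(2^{-j/4})$.
\end{proof}

\subsection{Main results}
\begin{definition}
A subfamily $S$ is \emph{stably separated} if there are $\gamma>0$ and a rapidly decaying sequence $\delta_j'$ such that $S$ is $(\gamma,\delta_j')$-stable at all large scales $j$.
\end{definition}

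The error of Algorithm \ref{alg} then decays rapidly, as in \cite[Theorem 5.4]{Do}. A sufficient condition is $\limsup_j\kappa_S<1/2$. In particular, by \eqref{mu}, every $S$ with $0\notin S$ is stably separated.

\begin{Th}\label{th:pos}
Let $0\le k<N$, and let $\cT$ be any texture with $s_j=o(2^{(1+\alpha_{k+1}/2)j})$. Then, as $j\to\infty$,
\[
\kappa_{[N]}=\kappa_{[k]}+o(1),\qquad\kappa^\sigma_{[N]}=\kappa^\sigma_{[k]}+o(1),
\]
and $[N]$ is stably separated if and only if $[k]$ is.
\end{Th}

\begin{Th}\label{th:neg}
Let $N\ge2$ and $0<\eta<1$. There is a texture with $|d_n|\le1$ and
\[
s_j\asymp\|\cT_j\|_2^2\asymp2^{(1+\alpha_N/2)j}
\]
such that the following hold for all components $f_1,\dots,f_N$ satisfying \eqref{A}.
\begin{enumerate}[label=(\roman*)]
\item Every proper subfamily of $[N]$ is stably separated.
\item For all large $j$ we have $\kappa_{[N]}\ge\kappa_{[N]}^\sigma\ge1-\eta$, and every output of Algorithm \ref{alg} for $S=[N]$ satisfies
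\[
\|f_0^\star\|_{(0)}\le\eta\|\cT_j\|_{(0)},\qquad\|f_0^\star-\cT_j\|_2\ge(1-\eta)\|\cT_j\|_2.
\]
\end{enumerate}
In addition, either one of the following can be required.
\begin{enumerate}[label=(\roman*),start=3]
\item $\limsup_j\kappa_S^\sigma\le\eta$ for every proper subfamily $S$.
\item $\limsup_j\kappa_S<1/N$ for every pair $S$.
\end{enumerate}
\end{Th}

Under (iii), the signed concentrations of the proper subfamilies are as small as we please, while that of the whole family is almost $1$. So the failure is not explained by adding up pairwise signed concentrations. Under (iv), each pair is stably separated for \emph{every} bounded choice of coefficients on the frequency set $I$. Together the two theorems give the following thresholds.

\begin{Cor}\label{cor}
Let $1\le k<N$. Consider the statement: if every subfamily of $k+1$ components is stably separated, then so is the whole family. It holds for all textures with $s_j=o(2^{(1+\alpha_{k+1}/2)j})$, and it fails for some texture with $s_j=O(2^{(1+\alpha_{k+1}/2)j})$.

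In particular, in the three-component model pairwise separation implies joint separation for $s_j=o(2^{2j})$, but not for $s_j=O(2^{2j})$.
\end{Cor}

The proof of Theorem \ref{th:neg} needs some preparation. From here on, $C$ depends only on the frames and $N$. The scale $j$ is always taken large in terms of all other parameters.

\subsection{Estimates for periodic coefficient patterns}\label{patterns}
Fix numbers $\nu_1,\dots,\nu_N\ge1$, and write $w_m=w_m(j)$, $L_m=L_m(j)$. Put
\[
A_0=A_1=\big\lceil(\nu_1L_1)^{1/2}\big\rceil,\qquad
A_m=\Big\lceil\frac{\nu_mL_m}{\nu_{m-1}L_{m-1}}\Big\rceil\quad(m\ge2),\qquad V=A_0\cdots A_N .
\]
All $A_m$ tend to infinity, and $A_0\cdots A_m=(1+o(1))\nu_mL_m$ for $m\ge1$. To a point $a=(a_0,\dots,a_N)$ of the box $\Omega=\{a\in\Z^{N+1}:|a_m|<A_m\text{ for all }m\}$ we assign the frequency
\[
n(a)=\big(3\cdot2^{2j-4}+4a_0,\ \ 4a_1+w_1a_2+\dots+w_{N-1}a_N\big)\in4\Z^2 .
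\]
Since $w_1\ge2^j$, we have $A_0=O(w_1^{3/4})$. Also $w_{m-1}A_m=O((w_{m-1}w_m)^{1/2})=o(w_m)$ for $m\ge2$. Hence $a\mapsto n(a)$ is injective, and all squares $n(a)+[-2,2]^2$ lie in the flat zone of scale $j$.

For $1\le m\le N$, an \emph{$m$-block} is a subset of $\Omega$ obtained by fixing $a_{m+1},\dots,a_N$. Its squares lie within $o(w_m)$ of a point $(3\cdot2^{2j-4},tw_m)$, with different integers $t$ for different blocks. If they meet the wedge \eqref{wedge}, then $|t-3\ell/16|\le3/16+o(1)$. Consequently, \emph{each $m$-block meets at most three bands of level $m$, and each band of level $m$ meets at most one $m$-block}. This also holds for wavelets, where there is just one block and one relevant band.

A \emph{pattern} is a complex function $y(a_1,\dots,a_N)$ on $\Z^N$ which does not depend on $j$ and has some period $q$ in each variable. We regard it as a function on $\Omega$. Fix $a_{m+1},\dots,a_N$ and expand $y$ in the characters of $(\Z/q\Z)^m$. Let $\|y\|_{m,1}$ and $\|y\|_{m,\infty}$ be the $l_1$ and $l_\infty$ norms of the coefficients, each maximized over the fixed variables. Define
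\[
\cE y(x)=g(x)\sum_{a\in\Omega}y(a)\,\omega(a)\,e(n(a)\cdot x),\qquad\omega(a)=\prod_{m=0}^N\Big(1-\frac{|a_m|}{A_m}\Big)>0.
\]
For $\lambda=(p,n')\in\Z^2\times\{-1,0,1\}^2$ and $z\in L^2(\R^2)$, put
\[
z^\lambda(a)=\langle z,g_{p,n(a)+n'}\rangle=\widehat{z\,\overline{g_\lambda}}\,(n(a)).
\]
Different pairs $(\lambda,a)$ correspond to different Gabor indices.

\begin{lemma}\label{transfer}
Let $y$ be a pattern and $1\le m\le N$. For all large $j$ and all $z$ with $\|z\|_{(m)}<\infty$,
\begin{align}
\|\cE y\|_{(m)}&\le CV\nu_m^{-1}\|y\|_{m,1},\label{T1}\\
\sum_{\lambda,a}|z^\lambda(a)|&\le C\nu_m\|z\|_{(m)},\label{T2}\\
\sum_\lambda\Big|\sum_a\overline{y(a)}z^\lambda(a)\Big|&\le C\nu_m\|y\|_{m,\infty}\|z\|_{(m)}.\label{T3}
\end{align}
If $|y|\le1$, then for each $\epsilon>0$, with $C_\epsilon$ depending only on $\epsilon$,
\begin{equation}\label{T4}
\Big|\sum_{\lambda,a}y(a)|z^\lambda(a)|\Big|\le C\nu_m\big(\epsilon+C_\epsilon\|y\|_{m,\infty}\big)\|z\|_{(m)}.
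\end{equation}
\end{lemma}

\begin{proof}
Consider the part of $\cE y$ coming from one $m$-block, and expand $y$ in characters. For a single character, the trigonometric sum is bounded in modulus by a product of $m+1$ translated Fej\'er kernels. This product is nonnegative and $\Z^2$-periodic. Its mean is $1$, because $a\mapsto n(a)$ is injective. Its integral against $|g|$ is therefore at most $C$. So this part of $\cE y$ has $L^1$ norm at most $C\|y\|_{m,1}$. Its spectrum meets at most three bands, and by \eqref{L1} its norm $\|\cdot\|_{(m)}$ is at most $CL_m\|y\|_{m,1}$. There are at most $CV/(\nu_mL_m)$ blocks, which proves \eqref{T1}.

For an $m$-block $\Omega'$, put $G_{\lambda,\Omega'}=\overline{g_\lambda}\sum_\beta\Delta_\beta z$, where $\beta$ runs through the bands of level $m$ that meet $\Omega'$. By \eqref{L1} and $\sum_\lambda|g_\lambda|\le C$,
\begin{equation}\label{rep}
z^\lambda(a)=\hat G_{\lambda,\Omega'}(n(a))\quad(a\in\Omega'),\qquad
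\sum_{\lambda,\Omega'}\|G_{\lambda,\Omega'}\|_{L^1}\le CL_m^{-1}\|z\|_{(m)}.
\end{equation}
Since $\#\Omega'\le C\nu_mL_m$, we obtain \eqref{T2}.

For real $t$, at most one of the $q$ points $t+b/q$, $0\le b<q$, is closer than $1/(2q)$ to an integer. The usual bound for geometric sums thus gives
\[
\sum_{b=0}^{q-1}\Big|\sum_{|a|<A}e\big(a(t+b/q)\big)\Big|\le2A+q^2 .
\]
Using this in the variables $a_1,\dots,a_m$, we get for large $j$
\begin{equation}\label{sup}
\sup_x\Big|\sum_{a\in\Omega'}y(a)e(n(a)\cdot x)\Big|\le C\nu_mL_m\|y\|_{m,\infty}.
\end{equation}
Now \eqref{T3} follows from \eqref{rep} and \eqref{sup}.

For \eqref{T4}, choose a polynomial $U$ with $|t-U(t^2)|\le\epsilon$ on $[0,1]$. Let $C_\epsilon$ be the sum of the moduli of its coefficients. If $\|G\|_{L^1}=1$, then $U(|\hat G|^2)$ differs from $|\hat G|$ by at most $\epsilon$, and it is the Fourier transform of a measure of total variation at most $C_\epsilon$. By \eqref{sup},
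\[
\Big|\sum_{a\in\Omega'}y(a)|\hat G(n(a))|\Big|\le C\nu_mL_m\big(\epsilon+C_\epsilon\|y\|_{m,\infty}\big).
\]
Homogeneity and \eqref{rep} complete the proof.
\end{proof}

\subsection{Construction of the texture}\label{constr}
Let $0<\tau<1$, let $h\ge0$ be an integer, and put $r=Nh+1$. We choose numbers $b_1,M_1,b_2,M_2,\dots,b_N,M_N$, in this order, such that
\begin{equation}\label{param}
b_m\ge\tau^{-1}(2N)^r\prod_{l<m}(2M_l)^r,\qquad M_m\ge\tau^{-1}2^rb_m .
\end{equation}
We also take $M_m$ so large that $[M_m^2,2M_m^2]$ contains $r$ distinct primes $q_{m,1},\dots,q_{m,r}$ congruent to $1$ modulo $N$. This is possible by the prime number theorem for arithmetic progressions. In Subsection \ref{patterns} we use
\[
\nu_m=b_mM_m^{r-h-1}.
\]

Let $\chi_{m,i}$ be a multiplicative character of order $N$ modulo $q_{m,i}$, with its value at the zero residue redefined as $1$. For a word $X\in\{1,\dots,N\}^r$, let $k_m(X)$ be the number of its letters equal to $m$. Define the patterns
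\[
t_X(a)=\prod_{m=1}^N\prod_{i=1}^r\chi_{m,i}(a_m)^{X_i-m},\qquad d=N^{-r}\sum_Xt_X .
\]
For $N=2$ and $h=0$ this is $d=\frac12(\chi_{1,1}(a_1)+\chi_{2,1}(a_2))$, the average of two modified Legendre symbols.

\begin{lemma}\label{pattern}
The function $|d|$ takes only the values $0$ and $1$, and its mean $\varrho$ is at least $N^{-r}$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item There are patterns $d^{(m)}$ with $d=\sum_{m=1}^Nd^{(m)}$ and $\|d^{(m)}\|_{m,1}\le\tau\varrho\nu_m$.
\item For each $1\le m_0\le N$ there is a pattern $y$ such that $y=d$ where $d\ne0$, $|y|\le\vartheta$ where $d=0$, and $\nu_m\|y\|_{m,\infty}\le\tau$ for all $m\ne m_0$. Here $\vartheta\le1$ depends only on $N$ and $h$, and $\vartheta\to0$ as $h\to\infty$.
\item If $h=0$, then $\big\||d|-1/N\big\|_{m,\infty}\le2/M_m$ for all $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a power of $\chi_{m,i}$ whose exponent is not divisible by $N$, and let $q=q_{m,i}$. Its mean is $1/q$. Gauss sums have modulus $\sqrt q$, so its Fourier coefficients are at most $(1+\sqrt q)/q\le2/M_m$. By Parseval's identity their $l_1$ norm is at most $\sqrt q\le2M_m$. By the Chinese remainder theorem, Fourier coefficients multiply when functions with coprime periods are multiplied. The factor of $t_X$ in the variable $a_m$ contains exactly $r-k_m(X)$ such nontrivial powers. Hence
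\[
\|t_X\|_{m,1}\le(2M_m)^{r-k_m(X)}\prod_{l<m}(2M_l)^r,\qquad\|t_X\|_{m,\infty}\le(2/M_m)^{r-k_m(X)}.
\]
By \eqref{param} this gives
\begin{equation}\label{dich}
\|t_X\|_{m,1}\le\tau N^{-r}\nu_m\ \text{ if }k_m(X)>h,\qquad
\nu_m\|t_X\|_{m,\infty}\le\tau\ \text{ if }k_m(X)\le h.
\end{equation}

The functions $u_i(a)=\prod_m\chi_{m,i}(a_m)$ take values in the $N$th roots of unity. We have $t_X=t\prod_iu_i^{X_i}$ with a unimodular function $t$ independent of $X$. Therefore $d=t$ where $u_1=\dots=u_r=1$, and $d=0$ elsewhere. It follows that
\[
|d|=N^{-r}\sum_X\prod_iu_i^{X_i}.
\]
All terms of this sum have positive mean, and the term $X=(N,\dots,N)$ equals $1$. Thus $\varrho\ge N^{-r}$. For $r=1$ the formula reads $|d|-1/N=N^{-1}(u_1+\dots+u_1^{N-1})$, which proves (c).

Since $r>Nh$, every word has a letter $m$ with $k_m(X)>h$. Assign each word to one such letter, and let $d^{(m)}$ be $N^{-r}$ times the sum of the $t_X$ assigned to $m$. Then (a) follows from \eqref{dich}.

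For (b), let $y$ be the average of $t_X$ over the nonempty set
\[
\mathcal X=\{X:\ k_m(X)\le h\text{ for all }m\ne m_0\}.
\]
Then $|y|\le1$, and $y=t=d$ where $d\ne0$. The bounds on $\|y\|_{m,\infty}$ follow from \eqref{dich}.

It remains to bound $y$ where $d=0$, for large $h$. Let $X$ be a uniformly random word. The $N-1$ counts $k_m(X)$, $m\ne m_0$, have mean $h+1/N$ and a nondegenerate Gaussian limit after normalization. Hence $\mathbb P(\mathcal X)$ tends to a positive limit as $h\to\infty$. If $d(a)=0$, then $u_i(a)\ne1$ for some $i$, so $\mathbb E\,u_i(a)^{X_i}=0$. Condition on the other $Nh$ letters. Unless some $m\ne m_0$ occurs exactly $h$ times among them, membership in $\mathcal X$ does not depend on $X_i$, and the conditional expectation of $\one_{\mathcal X}t_X(a)$ vanishes. The exceptional event has probability $O(h^{-1/2})$. Therefore
\[
|y(a)|=\frac{|\mathbb E\,\one_{\mathcal X}t_X(a)|}{\mathbb P(\mathcal X)}=O(h^{-1/2}).\qedhere
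\]
\end{proof}

Let $\cT$ be the sum of the functions $\cE d$ over all large scales $j$, and let $I$ be the set of frequencies with nonzero coefficient. The summands have their spectra in the flat zones, so
\[
\cT_j=\cE d,\qquad I_j=\{n(a):\ a\in\Omega,\ d(a)\ne0\}.
\]
The frequencies are at least $4$ apart, and hence $\cT_j^\lambda(a)=d(a)\omega(a)\langle g,g_\lambda\rangle$. The cluster $\Lambda_0$ consists exactly of the indices $(\lambda,a)$ with $d(a)\ne0$. By periodicity,
\begin{equation}\label{size}
\begin{aligned}
T:=\|\cT_j\|_{(0)}&=\|g\|_{(0)}\sum_a|d(a)|\omega(a)=(1+o(1))\|g\|_{(0)}\varrho V,\\
\|\cT_j\|_2^2&=\sum_a|d(a)|\omega(a)^2=(1+o(1))(2/3)^{N+1}\varrho V.
\end{aligned}
\end{equation}
Since $V=(1+o(1))\nu_NL_N$, both $s_j$ and $\|\cT_j\|_2^2$ have the order stated in Theorem \ref{th:neg}.

\subsection{Proof of Theorem \ref{th:pos} and Theorem \ref{th:neg}}

\begin{proof}[Proof of Theorem \ref{th:pos}]
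For large $j$, a band of level $m>k$ which meets $J$ has scale at least $j-1$. Since $s_\beta\le9s_j$, we get $s_\beta/L_\beta\le Cs_j/L_{k+1}(j)\to0$, uniformly in these bands. Thus for each $\varepsilon>0$, condition \eqref{light} holds at all large scales. The claims follow from Theorem \ref{th:abstract} and \eqref{A}, together with the fact that stability passes to subsets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neg}]
We use the texture of Subsection \ref{constr}, with $\tau$ small in terms of $\eta$ and the constants $C$. Recall that these constants do not depend on $\tau$, $h$ or the $\nu_m$. Parts (i) and (ii) hold for every $h$. Put $\nu=\max_m\nu_m$ and $\gamma=\tau/\nu$. Subfamilies with $0\notin S$ satisfy $\kappa_S\le\mu_j$, so they need no further attention.

(i) Let $0\in S$ and $m_0\notin S$, and take $y$ from Lemma \ref{pattern}(b). For $z\in\cZ_S$ put $Y=\sum_{m\ge1}\|z_m\|_{(m)}$. The Gabor part of $\sigma$ is $\sigma_0(\lambda,a)=d(a)\sgn\langle g,g_\lambda\rangle$. Write $d=y-\one_{\{d=0\}}y$, and apply \eqref{T3} to each term of $z_0=-\sum_{m\ge1}z_m$. Since $z_{m_0}=0$, we obtain
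\begin{equation}\label{cert}
|\langle\Phi_0^*z_0,\sigma_0\rangle|\le C\tau Y+\vartheta\|\one_{\Lambda_0^c}\Phi_0^*z_0\|_1 .
\end{equation}
We bound $R=\|\cT_j+z_0\|_{(0)}-T$ from below in two ways. By \eqref{cert} and $\vartheta\le1$,
\[
R\ge\operatorname{Re}\langle\Phi_0^*z_0,\sigma_0\rangle+\|\one_{\Lambda_0^c}\Phi_0^*z_0\|_1\ge-C\tau Y.
\]
By \eqref{basic} and \eqref{T2}, we also have $R\ge\|z_0\|_{(0)}-C\nu Y$. Combining these bounds with weights $1-\gamma$ and $\gamma$ gives $R\ge\gamma\|z_0\|_{(0)}-C\tau Y$. For the other components we use \eqref{basic} and \eqref{mu}. For small $\tau$ the result is
\[
\|f+z\|-\|f\|\ge\gamma\|z_0\|_{(0)}+(1-C\tau)Y-2\mu_j\|z\|-2\delta_j\ge(\gamma-2\mu_j)\|z\|-2\delta_j .
\]
So $S$ is $(\gamma/2,2\delta_j)$-stable at all large scales.

(ii) Let $x_m=\cE d^{(m)}$. By Lemma \ref{pattern}(a), \eqref{T1} and \eqref{size},
\[
\cT_j=\sum_{m\ge1}x_m,\qquad\sum_{m\ge1}\|x_m\|_{(m)}\le C\tau\varrho V\le C\tau T.
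\]
The tuple $(\cT_j,-x_1,\dots,-x_N)\in\cZ_{[N]}$ shows that $\kappa^\sigma_{[N]}\ge(1-C\tau)/(1+C\tau)$.

The tuple $(0,f_1+x_1,\dots,f_N+x_N)$ is feasible for Algorithm \ref{alg}, so every output satisfies
\[
\|f^\star\|\le\sum_{m\ge1}\|f_m\|_{(m)}+C\tau T.
\]
On the other hand, put $z=f^\star-f$. Once $\mu_j\le1/2$, inequalities \eqref{basic} and \eqref{mu} give
\[
\sum_{m\ge1}\big(\|f_m^\star\|_{(m)}-\|f_m\|_{(m)}\big)\ge-2\mu_j\|z_0\|_{(0)}-2\delta_j.
\]
Since $\|z_0\|_{(0)}\le\|f_0^\star\|_{(0)}+T$, it follows that $\|f_0^\star\|_{(0)}\le C\tau T$ for large $j$. All Gabor coefficients of $\cT_j$ have modulus at most $1$. Hence, by \eqref{size},
\[
|\langle f_0^\star,\cT_j\rangle|\le\|f_0^\star\|_{(0)}\le C\tau\|\cT_j\|_2^2.
\]
The Cauchy--Schwarz inequality, applied to $\langle\cT_j-f_0^\star,\cT_j\rangle$, now gives $\|f_0^\star-\cT_j\|_2\ge(1-C\tau)\|\cT_j\|_2$.

(iii) By \eqref{cert} and \eqref{mu}, every proper subfamily has $\kappa_S^\sigma\le\vartheta+C\tau+\mu_j$. It suffices to choose $h$ so large that $\vartheta\le\eta/2$.

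(iv) Choose $h=0$ instead. Then $\nu_m=b_m$ is fixed before $M_m$. With $\epsilon=\tau/\nu_m$, we may therefore add the requirement $M_m\ge2\nu_mC_\epsilon/\tau$ to \eqref{param}. Let $z\in\cZ_{\{0,m\}}$. By Lemma \ref{pattern}(c) and \eqref{T4},
\[
\|\one_{\Lambda_0}\Phi_0^*z_0\|_1=\sum_{\lambda,a}|d(a)||z_0^\lambda(a)|\le\frac1N\|z_0\|_{(0)}+C\tau\|z_m\|_{(m)}.
\]
By \eqref{T2} the same quantity is at most $C\nu\|z_m\|_{(m)}$. Combining the two bounds with weights $1-\gamma$ and $\gamma$, we get for small $\tau$
\[
\|\one_{\Lambda_0}\Phi_0^*z_0\|_1\le\frac{1-\gamma}N\|z_0\|_{(0)}+C\tau\|z_m\|_{(m)}\le\frac{1-\gamma}N\|z\|.
\]
Thus $\kappa_{\{0,m\}}\le(1-\gamma)/N+\mu_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The positive part is contained in Theorem \ref{th:pos}. For the negative part, apply Theorem \ref{th:neg} to the frames $\Phi_0,\dots,\Phi_{k+1}$. Then $[k+1]$ is not stably separated, so neither is $[N]$. Let $S\subset[N]$ have $k+1$ elements; we may assume $0\in S$. The set $S\cap[k+1]$ is a proper subset of $[k+1]$, so it is stably separated. For $m>k+1$ we have $s_j=o(L_m(j))$. If $S$ contains such indices, Theorem \ref{th:pos}, applied to the frames indexed by $S$, shows that $S$ is stably separated as well.
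\end{proof}

\begin{Rem}
Theorem \ref{th:pos} applies to textures that cluster coherence cannot certify. In the three-component model, take the frequency set of part (iv) and keep a nonempty collection of $o(2^{j/2})$ of its $1$-blocks at each large scale. Then $s_j=o(2^{2j})$, and shrinking a cluster does not increase $\kappa_{\{0,1\}}$. So the three components are stably separated for all bounded coefficients on this set.

Now let $z$ be the part of $\cE1$ coming from one retained block. On that block $d\ne0$ for at least a third of the residues of $a_1$. The proof of \eqref{T1} therefore gives $\|\one_{\Lambda_0}\Phi_0^*z\|_1\ge C^{-1}\nu_1\|z\|_{(1)}$. Hence $\mu_c(\Lambda_0,\Phi_0;\Phi_1)\ge1/(C\tau)$. The same bound holds if $\Phi_1$ is replaced by any of the synthesis pseudo-duals allowed in \cite{Do}. With a single block this happens already for $s_j=O(2^{3j/2})$.
\end{Rem}

\section{Summary and conclusion}\label{s5}

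We have determined when the success of multi-component $l_1$ separation can be inferred from its success on subfamilies. For points, a line and a texture there are three regimes.
\begin{enumerate}
\item If $s_j=o(2^{3j/2})$, the three components are always stably separated. This is the case $k=0$ of Theorem \ref{th:pos}, which amounts to the cluster coherence argument.
\item If $s_j=o(2^{2j})$, they are stably separated exactly when the line and the texture are. The wavelet frame changes the joint concentration only by $o(1)$.
\item If $s_j$ is allowed to be a large multiple of $2^{2j}$, every pair may be stably separated while the joint algorithm loses the texture.
\end{enumerate}
The last regime is relevant to the energy balance assumed in \cite{Do}. A texture with bounded coefficients satisfies $\|\cT_j\|_2^2=O(s_j)$, so it needs at least a constant times $2^{2j}$ frequencies to match the energy of the points and the line.

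Two questions remain open. We have not treated images with a missing strip, where the frequency cutoffs of Lemma \ref{loc} would blur the missing region. Also, parts (iii) and (iv) of Theorem \ref{th:neg} use different textures. For three components and $s_j$ beyond $o(2^{2j})$, we do not know whether the unsigned concentrations of all pairs can tend to $0$ while that of the triple does not.

\end{document}
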